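# Optimal rates for simulating the distance transform of a Gaussian excursion set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azzimonti, Bect, Chevalier and Ginsbourger compute the distance average variability of an excursion set from quasi-realizations, built by simulating a Gaussian field at $m$ fixed points. We determine how accurately $m$ values can reproduce the underlying distance function. Consider an isotropic Matérn field of smoothness $\nu$ on $[0,1]^d$, $d\ge2$, conditioned on finitely many observations that differ from the threshold. With fixed points, the smallest mean integrated squared error has exact order $m^{-\nu/d}$. If the points are chosen sequentially, with $m$ points on average, the order is $m^{-\beta}$ up to logarithmic factors, where
$$\beta=\frac{\nu+\max(\nu,2)}{d-\min(\nu,1)}.$$
The lower bounds hold for every reconstruction rule, and an explicit algorithm attains the sequential exponent. We also treat all $L^p$ losses, $1\le p<\infty$, and planar tensor product Matérn fields with $\nu>1$.

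**Keywords:** Set estimation, distance transform, Gaussian processes, sequential simulation, lower bounds

## 1 Introduction

In reliability studies one often needs to know how far an input lies from the set of dangerous inputs. When the response is modeled by a Gaussian random field $Z$, this set is a random excursion set $\Gamma=\{Z\ge t\}$, and the safety margin is its distance function. The same function defines the distance average of Baddeley and Molchanov [6].

Azzimonti, Bect, Chevalier and Ginsbourger [3] measure the uncertainty on $\Gamma$ by the integrated variance of its distance function, the *distance average variability*. To compute it, they simulate $Z$ at $m$ points shared by all realizations, predict the field elsewhere, and threshold the prediction. They prove consistency in expected distance in measure. That result does not control distance functions, since a tiny missed component can change distances over a large region. Their evidence on the distance transform is numerical.

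Here we find the limits of this approach, and of any approach based on point values. For the isotropic Matérn model, the best mean integrated squared error of the distance function has the following order, up to logarithmic factors in the second row.

| simulation points | $0<\nu\le1$ | $1\le\nu\le2$ | $\nu\ge2$ |
|---|---|---|---|
| fixed | $m^{-\nu/d}$ | $m^{-\nu/d}$ | $m^{-\nu/d}$ |
| sequential, $m$ on average | $m^{-(\nu+2)/(d-\nu)}$ | $m^{-(\nu+2)/(d-1)}$ | $m^{-2\nu/(d-1)}$ |

The first row is driven by missed components. The middle entry of the second row is specific to distance functions. Sampling the boundary of $\Gamma$ at spacing $h=m^{-1/(d-1)}$ locates it to about $h^\nu$, which suggests a squared error $h^{2\nu}$. For $1<\nu<2$ we obtain the smaller error $h^{\nu+2}$, by also locating selected nearest points of $\Gamma$ very precisely.

We know of no earlier rates for this problem. Optimal rates for recovering the field itself are classical [18]. For sequential set estimation, consistency is proved in [7], and [12] gives guarantees for a classification loss. Worst-case rates for enclosing $\{f=t\}$ in $\{|f-t|\le\varepsilon\}$ are found in [4]. These losses do not control distances to the set.

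The closest results concern the maximum of Brownian motion. Fixed points give an error of order $m^{-1/2}$ [17], sequential points beat every polynomial rate [10], and $O(\log^2(1/\varepsilon))$ points suffice for accuracy $\varepsilon$ [13]. We use branch and bound as in [13] and local polynomials as in [4]. Our selection of nearest points adapts Dudley's approximation of convex bodies [11], an idea also used in nearest neighbor search [2].

Section 2 sets up the problem and Section 3 states the main results. Section 4 constructs and analyzes the sequential algorithm. Section 5 returns to the distance average variability. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Models

Let $D=[0,1]^d$, with Lebesgue measure $\mu$. Under the prior, $Z$ is a continuous stationary Gaussian field with known constant mean. Its spectral density is proportional to one of the following:

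- **(I)** $(a^2+|\lambda|^2)^{-\nu-d/2}$, with $d\ge2$ and $\nu>0$ (isotropic Matérn);
- **(T)** $\prod_{i=1}^2(a_i^2+\lambda_i^2)^{-\nu-1/2}$, with $d=2$ and $\nu>1$ (tensor product Matérn).

Here $a,a_1,a_2>0$. The planar examples of [3] use covariance (T) with $\nu=3/2$. We put $q=d$ in model (I), $q=1$ in model (T), and $\alpha=\min(\nu,1)$.

We condition on the values of $Z$ at $n\ge0$ points $\mathbf X_n=\{x_1,\dots,x_n\}\subset D$, and assume that **none of these values equals $t$**. The symbols $\mathbb P,\mathbb E$ refer to this posterior, and $\Gamma=\{x\in D:Z(x)\ge t\}$.

The positive constants $c,C$ may change from line to line. They may depend on the model, the data, $t$ and the exponent $p$ below. Balls and cubes are closed, and a dyadic number is one of $1,\frac12,\frac14,\dots$.

### 2.2 Distance functions and simulation methods

For closed $S\subset D$ let $\mathsf d_S(x)=\min_{y\in S}|x-y|$, with $\mathsf d_\emptyset=\sqrt d$. The distance average variability is $\mathrm{DAV}(\Gamma)=\int_D\operatorname{Var}\mathsf d_\Gamma(x)\,dx$.

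**Definition 1.** A *sequential method* draws the values of $Z$ at points $e_1,e_2,\ldots\in D$, choosing each point from the values already drawn. It stops after $N$ points and returns a function $\hat f$ on $D$. Independent randomization is allowed. The method is *fixed* if its points are deterministic. For $1\le p<\infty$, its risk is
$$\mathbb E\int_D|\hat f-\mathsf d_\Gamma|^p\,d\mu .$$
We write $R_p^{\rm fix}(m)$ for the infimum of the risk over fixed methods with $N\le m$, and $R_p^{\rm seq}(m)$ for the infimum over sequential methods with $\mathbb EN\le m$.

In a simulation, each new value is drawn from its kriging distribution given the earlier ones. The constraint on $\mathbb EN$ bounds the average number of points per Monte Carlo replicate. When $\hat f$ is a distance function, the loss is the $p$th power of Baddeley's metric [5]. The quasi-realizations of [3] define fixed methods.

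### 2.3 Properties of the field

The three lemmas below are proved in Appendix C.

For a cube $Q\subset D$, let $P_Q$ be the polynomial of coordinate degree $\lfloor\nu\rfloor$ interpolating $Z$ on a tensor grid in $Q$. The grid is a rescaled copy of one fixed grid with dyadic rational nodes. Let $\omega_s(g)$ equal $g^s$, $g\sqrt{\log(e/g)}$ or $g$ according as $s<1$, $s=1$ or $s>1$.

**Lemma 2 (Regularity).** *For every cube $Q\subset D$ of side $g$, each of the variables*
$$g^{-\nu}\sup_Q|Z-P_Q|,\qquad \frac{\operatorname{osc}_QZ}{\omega_\nu(g)},\qquad\text{and, if }\nu>1,\quad\frac{\operatorname{osc}_Q\nabla Z}{\omega_{\nu-1}(g)}$$
*exceeds $u>0$ with probability at most $2e^{-cu^2}$. If $\nu>1$, the paths are $C^1$.*

For nonempty compact $K\subset D$, write $M_K=\max_KZ$.

**Lemma 3 (Anti-concentration).** *Uniformly in $K$ and $\eta>0$, $\ \mathbb P(|M_K-t|\le\eta)\le C\eta$.*

Next we split independent bumps off the field. The prior reproducing kernel Hilbert space is $H^{\nu+d/2}$ in model (I) and $H^{\nu+1/2}\otimes H^{\nu+1/2}$ in model (T), with equivalent norms. The posterior space $\mathcal H$ is the subspace vanishing on $\mathbf X_n$.

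Suppose that $f_1,\dots,f_k\in\mathcal H$ satisfy $\|\sum u_jf_j\|_{\mathcal H}^2\le\sum u_j^2$ for all $u\in\mathbb R^k$. By duality, the posterior covariance minus $\sum f_j\otimes f_j$ is positive semidefinite. We may therefore realize
$$Z=Z_0+\sum_j\xi_jf_j,\tag{1}$$
with independent standard normal $\xi_j$, independent of the Gaussian field $Z_0$.

A *cell* of dyadic side $h$ is a dyadic cube in model (I), and a strip $[kh,(k+1)h]\times[0,1]$ in model (T). Let $2Q$ and $3Q$ be the concentric dilations of a cell $Q$ in the first $q$ coordinates. Translating and rescaling one smooth function of $q$ variables gives bumps $0\le\psi_Q\le1$, equal to $1$ on $2Q$ and vanishing outside $3Q$. The cells fall into $3^q$ *classes*, in each of which the sets $3Q$ have disjoint interiors.

Within a class, $\|\sum u_Q\psi_Q\|^2_{H^s(\mathbb R^q)}\le Ch^{q-2s}\sum u_Q^2$. This holds for integer $s$ by disjointness, and for $s=\nu+q/2$ by interpolation.

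Call $Q$ *free* if $3Q\cap\mathbf X_n=\emptyset$. All but at most $4^qn$ cells are free. For a fixed smooth $\chi$ vanishing on $\mathbf X_n$, (1) now gives
$$Z=Z_0+\kappa\zeta\chi+\kappa h^\nu\sum_{Q\text{ free}}\xi_Q\psi_Q.\tag{2}$$
Here $\kappa>0$ does not depend on $h$, and $\zeta$ and the $\xi_Q$ are independent standard normals, independent of $Z_0$. We set $\xi_Q=0$ for the other cells.

Let $S_h(K,u)$ count the cells of side $h$ that contain a point $y\in K$ with $Z(y)\ge M_K-u\kappa h^\nu$.

**Lemma 4 (Near-maximizers).** *The following hold uniformly in $K$ and $h$.*

*a) For every $\theta>0$ there is $J$ such that, with probability at least $1-\theta$, every cell containing a maximizer of $Z$ on $K$ has $\xi_Q\le J$.*

*b) For $L\ge1$, $\ \mathbb P\big(S_h(K,1/L)>CL^2\big)\le Ch^{-q}e^{-L^2/2}$.*

The proof is in the spirit of the isolation arguments of [8]. Near-maximizers are counted for Brownian motion in [13]; see also [16] for Gaussian processes.

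## 3 Main results

Throughout this section the assumptions of Section 2.1 hold, $1\le p<\infty$ and $m\ge2$.

### 3.1 Fixed simulation points

**Proposition 5.** *a) In model (I),*
$$c\,m^{-\nu/d}\le R_p^{\rm fix}(m)\le C\,m^{-\nu/d}.$$
*b) In model (T),*
$$c\,m^{-\nu}\le R_p^{\rm fix}(m)\le C\,m^{-\nu}(\log m)^{\nu+1/2}.$$

The proof is in Appendix A. The order does not depend on $p$ because it comes from rare errors of constant size. The lower bounds apply to Algorithms A and B of [3], with any predictor.

### 3.2 Sequential simulation points

Define
$$\gamma=\begin{cases}p+\nu,&\nu\le1,\\ (p-1)\nu+2,&1\le\nu\le2,\\ p\nu,&\nu\ge2,\end{cases}\qquad\qquad\beta=\frac{\gamma}{d-\alpha}.$$

**Proposition 6.** *In both models:*

*a) $R_p^{\rm seq}(m)\ge c\,m^{-\beta}/\ell_m$, where $\ell_m=(\log m)^{p/2}$ if $\nu=1$, $\ell_m=(\log m)^{1/2}$ if $\nu=2$, and $\ell_m=1$ otherwise.*

*b) $R_p^{\rm seq}(m)\le C\,m^{-\beta}(\log m)^C$. This bound is attained by the distance function of a closed set $\widehat\Gamma$.*

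Part a) is proved in Appendix B and part b) in Section 4.

**Remark 1.** For $p=1$, the exponent equals $2/(d-1)$ on the whole range $1\le\nu\le2$. One additional derivative of the field brings no polynomial gain there.

### 3.3 A resampling inequality

All our lower bounds follow from one inequality. Run any method on the field (2). Call a cell $Q$ *visited* if $3Q$ contains an observation point or a simulation point. At most $4^q(N+n)$ cells are visited. Given $J>0$, call $Q$ *available* if it is unvisited and $\xi_Q\le J$. Set
$$\Gamma^+=\bigcup_{Q\text{ available}}\{y\in2Q\cap D:\ Z(y)\ge t-2h^\nu\}.$$

**Lemma 7.** *The risk of the method is at least $c_J\,\mathbb E\int_D(\mathsf d_\Gamma-\mathsf d_{\Gamma^+})_+^p\,d\mu$, where $c_J>0$ depends neither on $h$ nor on the method.*

*Proof.* Choose a class uniformly at random, and draw independent copies $\xi'_Q$ of the $\xi_Q$. Exchange $\xi_Q$ and $\xi'_Q$ for all unvisited cells of that class. This gives a field $Z'$ with excursion set $\Gamma'$.

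The exchange changes no value seen by the method, so the points, the visited cells and $\hat f$ are unchanged. On the event that the exchanged cells form a given set, it is a permutation of identically distributed independent coordinates that preserves this event. Hence $(\hat f,Z')$ and $(\hat f,Z)$ have the same law. By the triangle inequality, the risk is at least $2^{-p}\,\mathbb E\int|\mathsf d_\Gamma-\mathsf d_{\Gamma'}|^p\,d\mu$.

Fix $x$, and condition on everything except the class and the $\xi'_Q$. If $\Gamma^+\neq\emptyset$, let $y\in 2Q$ be a point of $\Gamma^+$ nearest to $x$, with $Q$ available. With probability at least $3^{-q}\Phi(-J-2/\kappa)$, the class of $Q$ is chosen and $\xi'_Q\ge\xi_Q+2/\kappa$. In that case $Z'(y)\ge t$, so $\mathsf d_{\Gamma'}(x)\le\mathsf d_{\Gamma^+}(x)$. ∎

## 4 Practicalities

In this section $h$ is a sufficiently small dyadic number and $L=\log(1/h)$. Cost means the number of simulated values.

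### 4.1 Testing whether the excursion set hits a given set

**Lemma 8.** *Fix $A\ge1$ and a deterministic family $\mathcal K$ of at most $h^{-A}$ nonempty compact subsets of $D$. Each $K\in\mathcal K$ has a test of cost at most $L^C$ with the following property. With probability at least $1-Ch^A$, simultaneously for all $K\in\mathcal K$, the test returns a point of $K\cap\Gamma$ or correctly reports that there is none. Here $C$ depends on $A$ but not on $\mathcal K$. The same holds for $\{Z\le t\}$ in place of $\Gamma$.*

*Proof.* Let $g_*$ be the largest dyadic number with $g_*^\nu\le h^{2A+1}$. Start from the cube $D$. At side $g$, compute $u_Q=\max_{K\cap Q}P_Q$ for each current cube meeting $K$. Keep the cubes with $u_Q\ge\max_Ru_R-2Lg^\nu$ and pass to their children. At side $g_*$, simulate $Z$ at a point $y\in K$ attaining the largest $u_Q$. Return $y$ if $Z(y)\ge t$, and report that there is no point otherwise.

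By Lemmas 2–4 and a union bound, the following hold with probability at least $1-Ch^A$, for all $K\in\mathcal K$, all dyadic $g\ge g_*$ and all dyadic cubes $Q$ of side $g$:
$$\sup_Q|Z-P_Q|\le Lg^\nu,\qquad S_g(K,1/L)\le CL^2,\qquad|M_K-t|>2Lg_*^\nu .$$
In model (T) we require the second bound for horizontal strips as well.

On this event, a cube containing a maximizer is never discarded. Thus $Z(y)\ge M_K-2Lg_*^\nu$, and the answer is correct.

Every kept cube contains a point of $K$ where $Z\ge M_K-4Lg^\nu$. Let $g'\ge g$ be the least power of two with $\kappa g'^\nu/L\ge4Lg^\nu$, so that $g'/g\le CL^{2/\nu}$. If $g'>1$, there are at most $L^C$ cubes of side $g$ in all. Otherwise the kept cubes lie in at most $CL^2$ cubes of side $g'$ in model (I). In model (T) they lie in at most $CL^4$ such cubes, by intersecting the two families of strips.

There are $O(L)$ levels, so the cost is at most $L^C$ on our event. We abort the test if this bound would be exceeded. For $\{Z\le t\}$, apply the argument to $-Z$. ∎

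### 4.2 Reconstruction algorithm

Let $\varepsilon$ be the largest dyadic number not exceeding $h^{\max(\nu,1)}$. A *boundary cube* is a dyadic cube containing a point where $Z=t$. Equivalently, it meets both $\Gamma$ and $\{Z\le t\}$, so two tests recognize it. Start with $\widehat\Gamma=\emptyset$.

**Step 1: locate the boundary.** Starting from $D$, test cubes and subdivide the boundary cubes, down to side $h$. Add to $\widehat\Gamma$ every tested cube that misses $\{Z\le t\}$. Declare the boundary cubes of side $h$ *active*.

**Step 2: refine it.** For an active cube $Q$ of side $g>\varepsilon$, form
$$Q^-=\{y\in Q:P_Q(y)\ge t-Lg^\nu\},\qquad Q^+=\bigcup_R\{y\in R:P_R(y)\ge t+Lg^\nu\},$$
where $R$ runs over the dyadic cubes of side $g$ in $D$ that meet $Q$. If every point of $Q^-$ is within $\varepsilon$ of $Q^+$, add $Q^+$ to $\widehat\Gamma$. Otherwise $Q$ *fails*, and its children become active. For an active cube of side $\varepsilon$, run the test and add the returned point, if any.

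**Step 3: add nearest points.** For each dyadic $r\ge h$, consider the nodes $z\in h\mathbb Z^d\cap D$ that have a coordinate in $r\mathbb Z$ and lie within $3\sqrt d\,r$ of a boundary cube of side $r$. For each such node, bisect over the radii $\rho\in h^2\mathbb Z\cap[0,2\sqrt d]$, testing $B(z,\rho)\cap D$. After $O(L)$ tests this gives $y'\in\Gamma$ with $|z-y'|\le\mathsf d_\Gamma(z)+h^2$. Add $y'$ to $\widehat\Gamma$.

Step 3 rests on the following observation.

**Lemma 9.** *Let $x\ne y$ and $v=y+\theta(x-y)$ with $0<\theta\le\frac12$. If $|z-v|\le\delta$ and $|z-y'|^2\le|z-y|^2+\delta^2$, then*
$$|x-y'|\le|x-y|+\frac{3\delta^2}{2|v-y|}.$$

*Proof.* Put $s=|y-y'|$ and $F(w)=|w-y'|^2-|w-y|^2$. The function $F$ is affine, with gradient of norm $2s$ and $F(y)=s^2$. Therefore
$$(1-\theta)s^2+\theta F(x)=F(v)\le\delta^2+2s\delta .$$
It follows that $\theta F(x)\le\delta^2+2s\delta-s^2/2\le3\delta^2$. Finally, $|x-y'|-|x-y|\le F(x)/(2|x-y|)$. ∎

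### 4.3 Cost and accuracy: proof of Proposition 6 b)

All sets that can be tested belong to a deterministic family of size $O(\varepsilon^{-d}+h^{-d-2})$. Take $A\ge\gamma$ so large that this size is at most $h^{-A}$. Let $\Omega$ be the event that all tests are correct and that every dyadic cube $Q$ of side $g\ge\varepsilon$ satisfies
$$\sup_Q|Z-P_Q|\le Lg^\nu,\qquad\operatorname{osc}_QZ\le L^2g^\alpha,\qquad\operatorname{osc}_Q\nabla Z\le L^2g^{\min(\nu-1,1)},\tag{3}$$
the last bound being required only if $\nu>1$. Then $\mathbb P(\Omega^c)\le Ch^A$.

No test need be repeated, so the cost never exceeds $h^{-A}L^C$. Hence $\Omega^c$ contributes at most $L^C$ to the expected cost and $Ch^\gamma$ to the risk.

**Cost of Steps 1 and 3.** Let $k_r$ be the number of boundary cubes of side $r$. On $\Omega$, we have $|Z-t|\le L^2r^\alpha$ at their centers. Lemma 3, applied to singletons, gives
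$$\mathbb E[k_r\mathbf 1_\Omega]\le CL^2r^{\alpha-d}.\tag{4}$$
Each of these cubes accounts for at most $C(r/h)^{d-1}$ nodes. The expected cost of the two steps is thus at most
$$L^C\sum_{r\ge h}r^{\alpha-d}(r/h)^{d-1}\le L^Ch^{\alpha-d}.$$

**Cost of Step 2.** By (4), it suffices to count failures, which occur only if $\nu>1$. Work on $\Omega$, and suppose that $Q$, of side $g\in(\varepsilon,h]$ and center $w$, fails. Then some $y\in Q$ satisfies
$$Z(y)\ge t-2Lg^\nu,\qquad Z<t+2Lg^\nu\ \text{ on }B(y,\varepsilon)\cap D .$$

Let $I$ be the set of coordinates in which $Q$ touches neither $0$ nor $1$. For $i\in I$, we can move from $y$ by $\pm\varepsilon$ in direction $i$ without leaving $D$. The mean value theorem and (3) give
$$|\partial_iZ(w)|\le4Lg^\nu/\varepsilon+CL^2g^{\min(\nu-1,1)}.$$
Now $g^\nu/\varepsilon\le2(g/h)^\nu\le2g/h$. If $\nu<2$, we also have $g^{\nu-2}\le Ch^{-\nu(2-\nu)}\le C/h$. So, for every $\nu>1$,
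$$|Z(w)-t|\le CL^2g,\qquad|\partial_iZ(w)|\le CL^2g/h\quad(i\in I).\tag{5}$$

By (3) for the cube $D$, the field is $CL^2$-Lipschitz. Since the observed values differ from $t$, (5) forces $|w-x_j|\ge cL^{-2}$ for all $j$. With $\chi_0(x)=\prod_j|x-x_j|^2$, only cubes with $\chi_0(w)\ge cL^{-4n}$ can therefore fail.

For such a cube, use (1) to write
$$Z(x)=Z_0(x)+c\,\chi_0(x)\big(\zeta_0+\langle(\zeta_1,\dots,\zeta_d),x-w\rangle\big),$$
with $c$ independent of $w$. Given $Z_0$, the vector $(Z(w),(\partial_iZ(w))_{i\in I})$ is a triangular affine image of $(\zeta_0,(\zeta_i)_{i\in I})$, with diagonal entries $c\chi_0(w)$. So (5) has probability at most $L^Cg(g/h)^{|I|}$.

There are at most $2^dg^{-|I|}$ cubes with a given $I$. Their expected number of failures on $\Omega$ is at most $L^Cgh^{-|I|}\le L^Ch^{1-d}$. Summing over $I$ and $g$, and adding the other steps, we obtain
$$\mathbb EN\le L^Ch^{\alpha-d}.\tag{6}$$

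**Accuracy.** On $\Omega$ we have $\widehat\Gamma\subset\Gamma$, and Steps 1 and 2 place a point of $\widehat\Gamma$ within $\sqrt d\,\varepsilon$ of every point of $\Gamma$. The error $\mathcal E=\mathsf d_{\widehat\Gamma}-\mathsf d_\Gamma$ thus satisfies $0\le\mathcal E\le\sqrt d\,\varepsilon$. It vanishes if $\Gamma=\emptyset$. It also vanishes at points of $\Gamma$ outside the boundary cubes of side $h$.

Suppose that $\Gamma\neq\emptyset$ and $4\sqrt d\,r\le\mathsf d_\Gamma(x)<8\sqrt d\,r$ for a dyadic $r\ge h$. A nearest point $y\in\Gamma$ to $x$ has $Z(y)=t$, so it lies in a boundary cube of side $r$.

Consider the part of the segment $[y,x]$ at distance between $\sqrt d\,r$ and $2\sqrt d\,r$ from $y$. Some coordinate varies along it by at least $r$, so it contains a point $v$ with a coordinate in $r\mathbb Z$. Rounding $v$ to $h\mathbb Z^d$ gives a node $z$ of Step 3. The point $y'$ found for $z$ satisfies $|z-y'|\le|z-y|+h^2$. Lemma 9, with $\delta=Ch$, yields $\mathcal E(x)\le Ch^2/r$.

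Points with $\mathcal E>0$ and $\mathsf d_\Gamma<8\sqrt d\,r$ lie within $Cr$ of a boundary cube of side $r$. They occupy a volume of at most $Ck_rr^d$. By (4),
$$\mathbb E\Big[\mathbf 1_\Omega\int_D\mathcal E^p\,d\mu\Big]\le CL^2\sum_{h\le r\le1}r^\alpha\min(\varepsilon,h^2/r)^p\le CL^3\min(1,h^2/\varepsilon)^\alpha\,\varepsilon^p\le CL^3h^\gamma,$$
where the middle inequality uses $p\ge\alpha$. By (6), we can ensure $\mathbb EN\le m$ with $h$ of order $((\log m)^C/m)^{1/(d-\alpha)}$. This proves the bound for large $m$, and the other values are covered by enlarging $C$. ∎

## 5 Application: the distance average variability

For $p=2$, the best output is the conditional mean of $\mathsf d_\Gamma$. Its risk is the expected distance average variability of $\Gamma$ given the new values. Propositions 5 and 6 therefore also give the fastest rates at which further evaluations can reduce this measure of uncertainty.

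For the planar tensor product kernel with $\nu=3/2$ used in [3], no fixed design beats $m^{-3/2}$. The optimal sequential rate is $m^{-7/2}$ up to logarithmic factors. For the isotropic kernel with the same $\nu$ and $d$, the two exponents are $3/4$ and $7/2$.

Our lower bounds concern whole distance functions. If only the number $\mathrm{DAV}(\Gamma)$ is wanted, each replicate can be much cheaper.

**Corollary 10.** *In both models, for $0<\eta<\frac12$, at most $C\log^C(1/\eta)$ sequentially simulated values produce a variable in $[0,d/2]$ whose mean is within $\eta$ of $\mathrm{DAV}(\Gamma)$.*

*Proof.* Let $X$ be uniform on $D$ and let $\Gamma'$ be a copy of $\Gamma$, with all three independent. Then $\mathrm{DAV}(\Gamma)=\frac12\mathbb E(\mathsf d_\Gamma(X)-\mathsf d_{\Gamma'}(X))^2$. Given $X$, estimate both distances by the bisection of Step 3, using Lemma 8 with $A=3$. Truncate the estimates at $\sqrt d$, and return $\sqrt d$ if no ball is hit. Both errors are at most $h^2$ outside an event of probability $Ch^3$. The bias is therefore at most $Ch^2$. ∎

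## 6 Conclusions

For the Matérn models considered here, fixed simulation points are limited by rare missed components, however well the points are optimized. Sequential points give a larger exponent, which we have identified for every $L^p$ loss with $1\le p<\infty$. In the isotropic model it changes form at $\nu=1$ and $\nu=2$.

The exact logarithmic factors remain open. So do the sequential upper bound under a deterministic budget and the case of tensor product kernels with $d\ge3$ or $\nu\le1$. We have counted simulated values only, and make no claim about running times at moderate $m$.

## Appendix A. Proof of Proposition 5

The optimal risks are bounded and nonincreasing in $m$, so here and in Appendix B we may assume that $m$ is large.

For the lower bounds, fix a ball $U=B(o,4b)$ in the interior of $D$ and disjoint from $\mathbf X_n$. In (2), take $\chi=1$ on $U$ and put $Y=Z-\kappa\zeta\chi$. Then $Z=Y+\kappa\zeta$ on $U$, and $\zeta$ is independent of $(Y,(\xi_Q))$. The law of $Y$ does not depend on $h$.

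The restrictions of $\mathcal H$ to $U$ include all smooth functions. By the Gaussian support theorem [9], $Z|_U$ has full support in $C(U)$, and in $C^1(U)$ if $\nu>1$.

### A.1 Lower bounds

A continuous Gaussian field with nondegenerate increments has almost surely a unique maximizer on $U$ [14, Lemma 2.6]. Call it $y^*$. We first show that
$$\mathbb P(y^*\in G)\le C\mu(G)\qquad\text{for Borel }G\subset B(o,b).\tag{7}$$
Bounds of this kind for stationary processes appear in [15].

Under the prior, consider the points $y$ that strictly maximize $Z$ on $B(y,b)$. They form a stationary $b$-separated point process, whose mean measure is a finite multiple of Lebesgue measure. This proves (7) under the prior.

Under the prior, $Z(\mathbf X_n)$ given $Z|_U$ is Gaussian with a fixed covariance. This covariance is nonsingular, because the prior Hilbert space contains functions vanishing on $U$ with arbitrary values on $\mathbf X_n$. By Bayes' formula, the posterior law of $Z|_U$ has a bounded density with respect to its prior law. This gives (7).

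By full support, $\pi_0=\mathbb P(y^*\in B(o,b))>0$. For a fixed method, the visited cells form a deterministic set of volume at most $4^q(m+n)h^q$. By (7), we can choose $h\asymp m^{-1/q}$ so that $y^*$ lies in the intersection of this set with $B(o,b)$ with probability at most $\pi_0/4$.

By Lemma 4 a), for a large constant $J$ the event
$$\{y^*\in B(o,b),\ \ y^*\text{ lies in an available cell},\ \ |Y(y^*)|\le J\}$$
has probability at least $\pi_0/4$. It is determined by $(Y,(\xi_Q))$. Integrating over $\zeta$, we see that with probability at least $ch^\nu$ it holds together with $t-h^\nu\le Z(y^*)<t$.

In that case $\Gamma\cap U=\emptyset$ and $y^*\in\Gamma^+$. On $B(o,b)$ we then have $\mathsf d_\Gamma\ge3b$ and $\mathsf d_{\Gamma^+}\le2b$. By Lemma 7, the risk is at least $ch^\nu\ge cm^{-\nu/q}$.

### A.2 Upper bounds

Let $\sigma^2$ bound the kriging variance on $D$ given the simulated values, and let $\mathcal F$ be the $\sigma$-field they generate. Take $\hat f=\mathsf d_{\Gamma'}$, where $\Gamma'$ is a conditionally independent copy of $\Gamma$ given $\mathcal F$. Distances are at most $\sqrt d$, so
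$$\mathbb E|\mathsf d_\Gamma(x)-\mathsf d_{\Gamma'}(x)|^p\le C\,\mathbb E|\mathsf d_\Gamma(x)-\mathsf d_{\Gamma'}(x)|=2C\int_0^{\sqrt d}\mathbb E[\pi_r(1-\pi_r)]\,dr,$$
where $\pi_r=\mathbb P(M_K\ge t\mid\mathcal F)$ and $K=B(x,r)\cap D$.

Put $\bar M=\mathbb E[M_K\mid\mathcal F]$. The Borell–TIS inequality [1] gives $\mathbb P(\pm(M_K-\bar M)\ge u\mid\mathcal F)\le e^{-u^2/(2\sigma^2)}$. Hence $\pi_r(1-\pi_r)\le e^{-(\bar M-t)^2/(2\sigma^2)}$. Together with Lemma 3, it also gives
$$\mathbb P(|\bar M-t|\le j\sigma)\le2\,\mathbb P\big(|M_K-t|\le(j+2)\sigma\big)\le C(j+2)\sigma .$$
Summing over $j\ge1$ with weights $e^{-(j-1)^2/2}$ shows that the risk is at most $C\sigma$.

In model (I), a regular grid has $\sigma\le Cm^{-\nu/d}$ by Lemma 2.

In model (T) we use Smolyak's sparse grid (see [18]). For each one-dimensional factor kernel $k$, let $V_j$ be the span of the $k(u,\cdot)$ with $u\in2^{-j}\mathbb Z\cap[0,1]$. By the proof of Lemma 2 in one dimension, $k(x,\cdot)$ is within $C2^{-\nu j}$ of $V_j$. Its component in $V_j\ominus V_{j-1}$ therefore has norm at most $C2^{-\nu j}$.

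The union of the grids $(2^{-j_1}\mathbb Z\times2^{-j_2}\mathbb Z)\cap D$ with $j_1+j_2=l$ has $O(l2^l)$ points. By orthogonality, its kriging variance is at most
$$C\sum_{j_1+j_2>l}2^{-2\nu(j_1+j_2)}\le Cl\,2^{-2\nu l}.$$
Thus $\sigma\le Cm^{-\nu}(\log m)^{\nu+1/2}$. ∎

## Appendix B. Proof of Proposition 6 a)

Keep $U$, $Y$ and $\zeta$ from Appendix A, and consider a method with $\mathbb EN\le m$. Let $h$ be the largest dyadic number with $(m+n)h^{d-\alpha}\le c_0$. The small constant $c_0$ is chosen last.

### B.1 The case $\nu\le1$

Put $g=c_1h$ if $\nu<1$, and $g=c_1h/\sqrt{\log(1/h)}$ if $\nu=1$. Let $x\in B(o,b)$ lie in the cell $Q$. By Lemma 2, for small $c_1$ and large $J$, the event
$$\{\operatorname{osc}_{B(x,g)}Z\le h^\nu,\quad\xi_Q\le J,\quad|Y(x)|\le J\}$$
has probability at least $\frac12$. It is determined by $(Y,\xi_Q)$. So, with probability at least $ch^\nu$, it holds together with $t-2h^\nu\le Z(x)<t-h^\nu$.

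In that case $\mathsf d_\Gamma(x)\ge g$, and $x\in\Gamma^+$ unless $Q$ is visited. The visited cells have expected total volume at most $4^d(m+n)h^d\le4^dc_0h^\nu$. For small $c_0$, Lemma 7 bounds the risk below by $ch^\nu g^p$, which is the claim.

### B.2 The case $\nu>1$

Put $r=bh/\omega_{\nu-1}(h)$. Then $bh\le r\le b$ and $h^\nu=o(r)$. We show that an error $h^\nu$ persists on a layer of thickness of order $r$.

Let $\mathbf u$ be the last coordinate vector, and define
$$W=\{|\nabla Z-\mathbf u|\le\tfrac1{10}\text{ on }U\},\qquad W_0=W\cap\{|Z(o)-t|\le\tfrac b{10}\}.$$
By full support, $\mathbb P(W_0)>0$. On $W_0$, consider the layer
$$G=\{x\in B(o,b):\ t-r/2\le Z(x)\le t-r/4\}.$$
Every line parallel to $\mathbf u$ within $b/10$ of $o$ meets $G$ in length at least $r/5$. Hence $\mu(G)\ge cr$.

Each $x\in G$ satisfies $r/5\le\mathsf d_\Gamma(x)\le r$. A nearest point $y\in\Gamma$ lies in $B(o,2b)$, has $Z(y)=t$, and satisfies
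$$x=y-\mathsf d_\Gamma(x)\,\nabla Z(y)/|\nabla Z(y)|.\tag{8}$$
If $y$ lies in an available cell, moving from $y$ a distance $h^\nu$ towards $x$ gives a point of $\Gamma^+$. Then $\mathsf d_\Gamma(x)-\mathsf d_{\Gamma^+}(x)\ge h^\nu$. Call the other points of $G$ *lost*. We bound their volume.

For a dyadic cube $R$ of side $h$ meeting $B(o,2b)$, let $Q(R)$ be the cell containing it. Put
$$O_R=1+\frac{\operatorname{osc}_R\nabla Z}{\omega_{\nu-1}(h)},\qquad I_R=\mathbf 1\{W\text{ holds and }R\text{ meets }\{Z=t\}\}.$$
We use three facts.

1. By (8) and the choice of $r$, the points of $G$ with a nearest point in $R$ lie within $ChO_R$ of one segment of length $r$. Their volume is at most $Crh^{d-1}O_R^d$.
2. Both $W$ and $O_R$ are determined by $Y$. Moreover, $I_R=1$ forces $|Z-t|\le Ch$ at the center of $R$. Integrating over $\zeta$ gives $\mathbb E[I_R\mid Y,(\xi_Q)]\le Ch$.
3. Each cell contains at most $C$ cubes with $I_R=1$. This is trivial in model (I). In model (T), on $W$, any two points $y,y'\in U$ of the level set satisfy $|y_2-y'_2|\le|y-y'|/10$, which gives the bound for vertical strips.

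Fix $\Lambda>1$. If $Q(R)$ is unavailable, then $\xi_{Q(R)}>J$, or $O_R>\Lambda$, or $Q(R)$ is visited and $O_R\le\Lambda$. The three facts bound the expected lost volume on $W_0$ by
$$Cr\Big(\Lambda^d(m+n)h^{d-1}+\max_R\mathbb E\big[O_R^d\big(\mathbf 1_{O_R>\Lambda}+\mathbf 1_{\xi_{Q(R)}>J}\big)\big]\Big).$$

By Lemma 2 and the Cauchy–Schwarz inequality, the second term tends to zero as $\Lambda,J\to\infty$, uniformly in $h$. Choose $\Lambda$ and $J$ large, and then $c_0$ small. The expected lost volume is then at most half of $\mathbb E[\mu(G)\mathbf 1_{W_0}]$.

Lemma 7 bounds the risk below by $crh^{p\nu}$. This has order $h^\gamma$ if $\nu\ne2$, and order $h^\gamma/\sqrt{\log(1/h)}$ if $\nu=2$. ∎

## Appendix C. Proofs of Lemmas 2–4

### C.1 Proof of Lemma 2

In both models, the prior spectral measure $F$ satisfies $F(|\lambda|>s)\le Cs^{-2\nu}$. Rescale $Q$ to the unit cube and consider $u\mapsto e^{ig\langle\lambda,u\rangle}$. The increment of its interpolation residual between $u$ and $u'$ is at most

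- $C|g\lambda|^{\lfloor\nu\rfloor+1}|u-u'|$ if $|g\lambda|\le1$, by Taylor's formula;
- $C(|g\lambda|\,|u-u'|)^{\alpha/2}$ otherwise.

Integrating the squares against $F$ shows that the increments of $g^{-\nu}(Z-P_Q)$ have prior standard deviation at most $C|u-u'|^{\alpha/2}$.

Similarly, $\int\min(1,|s\lambda|)^2\,dF\le C\omega_\nu(s)^2$ gives the same increment bound for $Z/\omega_\nu(g)$. If $\nu>1$, the spectral measure of $\partial_iZ$ has tail $O(s^{-2(\nu-1)})$. The argument then applies to $\partial_iZ$ with $\nu-1$ in place of $\nu$, and also shows that $\partial_iZ$ is continuous.

Conditioning reduces variances. The posterior mean is a constant plus an element of the prior Hilbert space, so the posterior mean of each of these increments is at most $C$ times its prior standard deviation. Finally, $Z-P_Q$ vanishes at a node. Dudley's entropy bound and the Borell–TIS inequality [1] give the stated tails. ∎

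### C.2 Proof of Lemma 3

By (1), write $Z=Z_0+c\zeta\chi_0$ with $\chi_0(x)=\prod_i|x-x_i|^2$. If $n=0$, then $\chi_0=1$ and the claim is immediate. Otherwise put $\Delta=\min_i|Z(x_i)-t|>0$. We may assume that $\eta\le\Delta/2$.

The $(\alpha/2)$-Hölder seminorm $H$ of $Z_0$ has all moments, by the Kolmogorov and Fernique theorems. Fix $Z_0$ and an integer $j\ge1$. If $|\zeta|\le j$ and $|Z(y)-t|\le\eta$, then $|y-x_i|^{\alpha/2}\ge c/(H+j)$ for all $i$. Hence $\chi_0(y)\ge c(H+j)^{-4n/\alpha}$.

Suppose that two values $\zeta_1<\zeta_2$ in $[-j,j]$ both give $|M_K-t|\le\eta$. Evaluating the second field at a maximizer $y$ of the first gives $c(\zeta_2-\zeta_1)\chi_0(y)\le2\eta$. The set of such values therefore has diameter at most $C\eta(H+j)^{4n/\alpha}$. Consequently,
$$\mathbb P(|M_K-t|\le\eta)\le C\eta\sum_{j\ge1}e^{-(j-1)^2/2}\,\mathbb E(H+j)^{4n/\alpha}\le C\eta .\qquad∎$$

### C.3 Proof of Lemma 4

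**a)** Let $\bar S\in[1,\infty)$ be the maximum of $\mathbb ES_g(K,1)$ over dyadic $g\in[h,1]$. For such $g$ and $u\ge1$,
$$\mathbb ES_g(K,u)\le Cu^{q/\nu}\bar S.\tag{9}$$
To see this, pass to the cells whose dyadic side lies in $[u^{1/\nu}g,2u^{1/\nu}g)$. If $u^{1/\nu}g>1$, count all cells instead.

Use (2) at scale $g$. For a free cell $Q$, let $A_Q(u)$ be the event that $Q$ is counted in $S_g(K,u)$. Let $J\ge1$ be an integer.

Lowering $\xi_Q$ by $j$ maps $A_Q(1)\cap\{j\le\xi_Q<j+1\}$ into $A_Q(j+1)$. It multiplies the Gaussian density by at least $e^{j^2/2}$. By (9),
$$\sum_Q\mathbb P\big(A_Q(1),\,\xi_Q\ge J\big)\le\theta_J\bar S,\qquad\theta_J=C\sum_{j\ge J}(j+1)^{q/\nu}e^{-j^2/2}.\tag{10}$$

Raising $\xi_Q$ by $2$ maps $A_Q(1)\cap\{\xi_Q<J\}$ into the event that $M_{K\cap Q}$ strictly exceeds $M_{K\cap Q'}$ for every other cell $Q'$ of its class that meets $K$. It divides the density by at most $e^{2J+2}$. The image events are disjoint within a class. Adding the cells that are not free and maximizing over $g$, we get
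$$\bar S\le4^qn+3^qe^{2J+2}+\theta_J\bar S .$$
Choosing $J$ with $\theta_J\le\frac12$ gives $\bar S\le C$. The claim now follows from (10) with $g=h$, since $\theta_J\to0$.

**b)** Fix a class, and condition on everything in (2) except the $\xi_Q$ of that class. For its free cells meeting $K$,
$$X_Q:=M_{K\cap Q}/(\kappa h^\nu)=v_Q+\xi_Q,$$
with constants $v_Q$. A counted cell satisfies $X_Q\ge\max_{Q'}X_{Q'}-1/L$.

We may assume that there are more than $L^2$ such cells. Choose $u$ with $\sum_Q\mathbb P(X_Q\ge u)=L^2$. Outside an event of probability $e^{-L^2}+h^{-q}e^{-L^2/2}$, we have $\max X_Q\ge u$ and all $\xi_Q\le L$. Every counted cell then satisfies
$$u-v_Q-1/L\le\xi_Q\le L.\tag{11}$$

The normal density satisfies $\varphi(s)\le e^2\varphi(s+1/L)$ for $s\le L$. So (11) has probability at most $e^2\,\mathbb P(X_Q\ge u)$. The events (11) are independent, with total probability at most $e^2L^2$. By Chernoff's bound, more than $14L^2$ of them occur with probability at most
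$$\exp\big((e-1)e^2L^2-14L^2\big)\le e^{-L^2}.$$
Summing over the classes and adding the cells that are not free completes the proof. ∎
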